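\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bdelta}{\boldsymbol\delta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathrm{var}}
\def\ind{\perp\!\!\!\perp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\title{\bf A short proof of efficient estimation for survivor-complier bounds under selection on treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a treatment exists only for units who pass a selection step, an instrument need not identify its effect. Kennedy, Harris and Keele bounded the effect among survivor-compliers. Their main theorem says that an estimator interpolating between the bounds is asymptotically normal and efficient, even with slowly converging nuisance estimates. We give a one-page proof. Each ingredient of the bounds is the mean of a maximum or minimum of linear forms, and one inequality controls the bias of all such means. Applied at the true law, the inequality gives normality. Applied at a nearby law, it gives efficiency. We differentiate no regression, quote no known influence function, and use no margin exponent. The same linear forms yield the bounds themselves by Jensen's inequality. One original hypothesis turns out to be unnecessary. The printed statements also need a few repairs, which we justify by counterexamples.
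\end{abstract}

\section{Introduction}

\subsection{Waiting for Intensive Care}

A patient who is refused intensive care has no waiting time for an intensive care bed. Suppose we want the effect of a short wait on mortality, and use the number of free beds as an instrument. Free beds affect who is accepted as well as how long accepted patients wait. An instrumental variable (IV) analysis of accepted patients therefore compares two different populations. This problem of selection on treatment was raised by Swanson et al.\ (2015) and Ertefaie et al.\ (2016).

Kennedy, Harris and Keele (2019), henceforth KHK, study the patients who would be accepted either way and whose wait depends on the instrument. Their Theorems 1 and 2 bound the effect in this group. Their Theorem 3, the main result, gives root-$n$ normality and efficiency of an estimator of the bounds and of the values between them. We prove all three and keep the numbering. References to their text are to the arXiv version.

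\subsection{A Piecewise-Linear Approach}

KHK prove Theorem 3 in two separate parts. They first derive influence functions for four functionals, starting from known results for smooth means and adapting an argument of van der Laan and Luedtke (2015) at each kink. They then bound four remainders, using a further theorem of those authors. Their Theorem 1 rests on another lemma, about mixtures of distribution functions.

Related work treats such nonsmooth means in general. Luedtke and van der Laan (2016) characterize when the optimal treatment value is pathwise differentiable. The closest framework is that of Kallus (2022), whose Theorems 4--6 give a bias bound, a normal limit and an efficiency bound for averages of hinge functions. Levis et al.\ (2023, Theorem 2) and Semenova (2024, Theorem 3.1) obtain normal limits for averages of maxima and minima. These three limit theorems require rates tied to a polynomial margin condition, in supremum norm for the last two, so they do not contain Theorem 3. Semenova, Khandamiryan and Korobka (2026) use fractional programming to estimate sharp bounds within principal strata, which is a different target.

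We treat the coefficient vector of the active linear form as one more nuisance function. The bias is then at most the regression error multiplied by the errors in the propensity score and in that vector (Lemma \ref{lem}). We do not convert this product into a margin rate. As it stands, it is exactly what the hypotheses of Theorem 3 control. It is also $o(\epsilon)$ along a submodel, by bounded convergence. A single lemma thus replaces the influence function derivations, the four remainder calculations and the imported results on optimal treatment rules.

The contribution is this reduction; the individual devices are known. The product formula for augmented weighting comes from the theory begun by Robins et al.\ (1994). Comparing two optimizers at each other's arguments is the classical argument for plug-in classifiers (Devroye et al.\ 1996, Theorem 2.2), and versions of it underlie the work just cited. Deducing differentiability from a small remainder is explained by Kennedy (2022, Section 3.2), and Munch and Gerds (2026) do so for a thresholded conditional treatment effect. Our unit-level inequalities are of Fr\'echet type, and averaging them is an elementary case of the weak duality used by Ji et al.\ (2023).

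Section \ref{sec:setup} sets up the problem and Section \ref{sec:results} states the results. Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:discussion} discusses the scope of the argument. The proofs are in the Appendix.

\section{Notation, Estimand, \& Assumptions}
\label{sec:setup}

\subsection{Notation}

The data are $n$ independent copies of $\bO=(\bX,Z,S,A,Y)\sim\Pb$. Here $\bX$ contains covariates, $Z\in\{0,1\}$ is the instrument, and $S\in\{0,1\}$ records selection. Selected units have a treatment $A\in\{0,1\}$ and an outcome $Y\in[0,1]$, which need not be binary. For unselected units, both $\one(A=0)$ and $\one(A=1)$ are zero, and we set $Y=0$. Put
$$ T=\big(\one(A=0),\ \one(A=1),\ S,\ SY\big). $$
The nuisance functions, with their argument $\bX$ suppressed, are
$$ \pi_z=\Pb(Z=z\mid\bX),\qquad m_z=\E(T\mid\bX,Z=z)=(\theta_{z0},\theta_{z1},\lambda_z,\mu_z). $$
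Let $m=(m_0,m_1)\in\R^8$ and $\eta=(\pi,m)$. We write $\Q f=\int f\,d\Q$, holding any fitted functions fixed, and $\Pn$ for the empirical law. The Euclidean norm is $|\cdot|$, and $\|f\|^2=\Pb|f|^2$.

\subsection{Causal Estimand}

Let $S^z,A^z,Y^z,T^z$ be the potential values when the instrument is set to $z$, with the same conventions when $S^z=0$. Let $Y(a)$ be the outcome under treatment $a$. The indicator of a survivor-complier is $C=\one(A^0=0,A^1=1)$; such a unit has $S^0=S^1=1$. The target effect, the size of its subgroup, and the survivor intention-to-treat effect are
$$ \psi=\E\{Y(1)-Y(0)\mid C=1\},\qquad \alpha=\E(C),\qquad \beta=\E(Y^1-Y^0\mid S^0=S^1=1). $$

\subsection{Identification Conditions}

\begin{assumption}[Consistency] $T=T^Z$. \end{assumption}
\begin{assumption}[Positivity] $0<\pi_1<1$ almost surely. \end{assumption}
\begin{assumption}[Instrumentation] $\alpha>0$. \end{assumption}
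\begin{assumption}[Unconfoundedness] $Z\ind T^z\mid\bX$ for $z=0,1$. \end{assumption}
\begin{assumption}[Exclusion] $\E\{Y^z-Y(A^z)\mid S^0=S^1=1\}=0$ for $z=0,1$. \end{assumption}
\begin{assumption}[Monotonicity] Almost surely $S^1\ge S^0$, and $A^1\ge A^0$ when $S^0=1$. \end{assumption}

These are the assumptions of KHK, with exclusion written as their proof uses it. They print it with a fixed treatment level in place of $A^z$, and Section \ref{sec:exbounds} shows that this is too weak. The usual unit-level exclusion restriction implies both versions. Only Theorem 2 uses exclusion.

\section{Bounds, Sensitivity Analysis, \& Estimation}
\label{sec:results}

\subsection{Bounds}

Table \ref{tab} defines four functions $g:\R^8\to\R$, and with them four functionals $\tau(\Pb)=\Pb g(m)$. The same table drives all three theorems.

\begin{table}[ht]
\caption{The four functionals. Where two linear forms compete, they differ by $\pm\gamma_j$, and the second is chosen exactly when $\gamma_j>0$.}
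\label{tab}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
$\tau$ & $g(m)$ & Gap \\ \hline
$\alpha_\ell$ & $\max(0,\ \theta_{00}-\theta_{10})$ & $\gamma_1=\theta_{00}-\theta_{10}$ \\
$\alpha_u$ & $\theta_{11}-\theta_{01}$ & none \\
$\nu_\ell$ & $\max(-\mu_0,\ \mu_1+\lambda_0-\lambda_1-\mu_0)$ & $\gamma_2=\mu_1+\lambda_0-\lambda_1$ \\
$\nu_u$ & $\min(\mu_1-\mu_0,\ \lambda_0-\mu_0)$ & $\gamma_3=\mu_1-\lambda_0$
\end{tabular}
\end{table}

Set $\beta_\ell=\nu_\ell/\E(\lambda_0)$ and $\beta_u=\nu_u/\E(\lambda_0)$.

\begin{theorem}
Assumptions 1--6 imply $\alpha_\ell\le\alpha\le\alpha_u$ and $\beta_\ell\le\beta\le\beta_u$.
\end{theorem}

For binary outcomes without covariates, the bounds on $\beta$ go back to Hudgens et al.\ (2003) and Zhang and Rubin (2003).

\begin{theorem}
Assumptions 1--6 imply
$$ \frac{\nu_\ell}{\alpha_\ell+(\alpha_u-\alpha_\ell)\one(\nu_\ell>0)}\ \le\ \psi\ \le\ \frac{\nu_u}{\alpha_u+(\alpha_\ell-\alpha_u)\one(\nu_u>0)}, $$
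where a bound with denominator zero is read as vacuous.
\end{theorem}

Since $\theta_{z0}+\theta_{z1}=\lambda_z$, the table shows that $\alpha_u-\alpha_\ell$ and $\nu_u-\nu_\ell$ are at most $\E(\lambda_1-\lambda_0)$. Hence $\psi$ is identified whenever $S\ind Z\mid\bX$. This includes the case where $\bX$ determines $S$, which KHK prove separately.

\subsection{Sensitivity Analysis}

For $\bdelta=(\delta_1,\delta_2)\in[0,1]^2$, the parameter in KHK's sensitivity analysis is
\begin{equation}\label{eq:target}
\psi^*=\frac{\nu^*}{\alpha^*},\qquad
\alpha^*=\delta_1\alpha_u+(1-\delta_1)\alpha_\ell,\qquad
\nu^*=\delta_2\nu_u+(1-\delta_2)\nu_\ell .
\end{equation}
The bounds of Theorem 2 occur at corners of the square. We fix any $\bdelta$ at which $\psi^*$ is defined, meaning $\alpha^*\neq0$. Under Assumptions 1--6 this includes every $\bdelta$ with $\delta_1>0$.

\subsection{Estimation \& Inference}

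Fix a row of Table \ref{tab}. For $u\in\R^8$, let $w(u)$ be the coefficient vector of the linear form that attains $g(u)$, taking the first form at a tie. Thus $g(u)=w(u)^\top u$ and $|w(u)|\le2$. For any candidate $\bar\eta=(\bar\pi,\bar m)$ with $\bar\pi_z>0$, define
\begin{equation}\label{eq:score}
\bar\phi_z=\bar m_z+\frac{\one(Z=z)}{\bar\pi_z}(T-\bar m_z),\qquad
\varphi(\bar\eta)=w(\bar m)^\top(\bar\phi_0,\bar\phi_1).
\end{equation}
Write $\varphi=\varphi(\eta)$, and $\hat\varphi=\varphi(\hat\eta)$ for fitted nuisance functions $\hat\eta$. Labelling the coordinates of $\phi_z$ by those of $T$, the four rows give
\begin{align*}
\varphi^{(\alpha)}_\ell&=\one(\gamma_1>0)\big[\phi_0\{\one(A=0)\}-\phi_1\{\one(A=0)\}\big],\\
\varphi^{(\alpha)}_u&=\phi_1\{\one(A=1)\}-\phi_0\{\one(A=1)\},\\
\varphi^{(\beta)}_\ell&=\one(\gamma_2>0)\{\phi_1(SY)-\phi_1(S)+\phi_0(S)\}-\phi_0(SY),\\
\varphi^{(\beta)}_u&=\one(\gamma_3>0)\{\phi_0(S)-\phi_1(SY)\}+\phi_1(SY)-\phi_0(SY).
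\end{align*}
Estimate each $\tau$ by $\hat\tau=\Pn\hat\varphi$, and substitute in \eqref{eq:target} to obtain $\hat\psi^*$. This is KHK's estimator, subject to the corrections listed below. Their factor $\Pn\hat\phi_0(S)$ cancels.

Combine the four functions with the weights in \eqref{eq:target}:
$$ \varphi^{(\alpha)}=\delta_1\varphi^{(\alpha)}_u+(1-\delta_1)\varphi^{(\alpha)}_\ell,\qquad
\varphi^{(\beta)}=\delta_2\varphi^{(\beta)}_u+(1-\delta_2)\varphi^{(\beta)}_\ell, $$
and let
$$ D=\{\varphi^{(\beta)}-\psi^*\varphi^{(\alpha)}\}/\alpha^*. $$
The proof shows that $\alpha^*=\E\varphi^{(\alpha)}$, so $\var(D)$ is the variance in KHK's statement. For efficiency we use their conditions excluding ties.

\begin{condition} $\Pb(\gamma_1=0)=0$. \end{condition}
\begin{condition} $\Pb(\gamma_2=0)=\Pb(\gamma_3=0)=0$. \end{condition}

\begin{theorem}
Suppose that Assumption 2 holds and that:
\begin{enumerate}
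\item[(i)] for each row of Table \ref{tab}, a fixed Donsker class in $L_2(\Pb)$ contains $\varphi$ and, with probability tending to one, $\hat\varphi$; moreover $\|\hat\varphi-\varphi\|=o_\Pb(1)$;
\item[(ii)] $\|(\hat\pi_z-\pi_z)/\hat\pi_z\|\,\|\hat m-m\|=o_\Pb(n^{-1/2})$ for $z=0,1$;
\item[(iii)] $\|\one(\hat\gamma_j>0)-\one(\gamma_j>0)\|\,\|\hat\gamma_j-\gamma_j\|=o_\Pb(n^{-1/2})$ for $j=1,2,3$.
\end{enumerate}
Then $\hat\psi^*-\psi^*=\Pn D+o_\Pb(n^{-1/2})$, and
$$ \sqrt n\,(\hat\psi^*-\psi^*)\rightsquigarrow N\{0,\var(D)\}. $$
If Conditions 1--2 also hold, then $D$ is the efficient influence function of $\psi^*$ in the nonparametric model, and $\hat\psi^*$ is regular and efficient.
\end{theorem}

KHK's first hypothesis, consistency of $\hat\psi^*$ and $\hat\eta$, is not needed. Their second is (i). Their third and fourth imply (ii) and (iii), given two provisos that their proof uses tacitly.

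\begin{enumerate}
\item[(a)] Their third hypothesis is $\|\hat\pi_1-\pi_1\|\|\hat m-m\|=o_\Pb(n^{-1/2})$, and their proof absorbs $1/\hat\pi_z$ into a constant. When $\hat\pi_z$ is bounded away from zero, this hypothesis implies (ii).

\item[(b)] Their fourth hypothesis is $\|\hat\gamma_j-\gamma_j\|\,\Pb(|\gamma_j|<|\hat\gamma_j-\gamma_j|)^{1/2}=o_\Pb(n^{-1/2})$. The event here contains every disagreement between the indicators in (iii), except for the tie $\hat\gamma_j=0<\gamma_j$. So the hypothesis implies (iii) if that tie has probability zero. It always implies (iii) if $<$ is read as $\le$.
\end{enumerate}

There are also two corrections to their displayed formulas.

\begin{enumerate}
\item[(c)] They display the indicators as ratios, such as $\one\{\hat\mu_1/(\hat\lambda_1-\hat\lambda_0)>1\}$, but analyze $\one(\hat\gamma_j>0)$. We use the latter. The two agree when the fitted denominators are positive.

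\item[(d)] They print $-\phi_0(S)$ in $\varphi^{(\beta)}_\ell$ and in its estimate, where $+\phi_0(S)$ is required. Their displayed Condition 2 also transposes $\lambda_0$ and $\lambda_1$ in a difference; we use the version in their appendix.
\end{enumerate}

\section{Counterexamples}
\label{sec:examples}

This section explains the differences from the printed statements. The proofs do not depend on it.

\subsection{The Estimator}

Let $\bX=X$ be uniform on $(0,1)$. Given $X$, a unit is a survivor-complier with probability $X/2$, and is always selected but never treated with probability $(1-X)/2$. With probability $X/4$ it is selected only under $z=1$, and then treated. All other units are never selected. The outcome of a selected unit is an independent fair coin, unaffected by any intervention. Draw $Z$ independently of these variables given $X$, with $\pi_0=1/2$ unless stated otherwise. Then
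$$ \lambda_0=\tfrac12,\quad \lambda_1=\tfrac12+\tfrac X4,\quad \mu_z=\tfrac12\lambda_z,\quad \gamma_1=\tfrac X2,\quad \gamma_2=-\gamma_3=\tfrac14-\tfrac X8 . $$
Assumptions 1--6 and Conditions 1--2 hold, also in their printed forms. At $\bdelta=(0,0)$ we have $\alpha^*=1/4$ and $\nu^*=-1/16$. Put $t=n^{-2/9}$, take $n$ large, and let $\hat\eta=\eta$ apart from one of the following changes.

\begin{enumerate}
\item[(a)] \emph{Unbounded weights.} Take $\pi_0=\sqrt X/2$. On $\{X\le t\}$ set $\hat\pi_0=1-\hat\pi_1=\sqrt X$ and $\hat\mu_0=\mu_0+t$. Then $\|\hat\pi_1-\pi_1\|\|\hat m-m\|=t^{5/2}/\sqrt8=o(n^{-1/2})$, but $\hat\nu_\ell$ has bias $-t^2/2$.

\item[(b)] \emph{Fitted ties.} On $\{X\le t\}$ set $\hat\theta_{10}=1/2$, so that $\hat\gamma_1=0$. Then $\hat\alpha_\ell$ has bias $-t^2/4$.

\item[(c)] \emph{Ratio indicators.} On $\{X\le t^2\}$ set $\hat\lambda_1=1/2-X/4$. The ratio indicator vanishes there although $\hat\gamma_2>0$. Using it gives $\hat\nu_\ell$ the bias $-t^2/4+t^4/16$.
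\end{enumerate}

In each case $\hat\eta\to\eta$ uniformly, and the events $\{|\gamma_j|<|\hat\gamma_j-\gamma_j|\}$ are null. Also $\hat\varphi-\varphi=\one(X\le s)(f_1+tf_2)$ for fixed $f_1,f_2\in L_2(\Pb)$ and some $s\le t$. These functions tend to zero in $L_2$, and they lie in a class with polynomial bracketing numbers, which is Donsker. Exactly one of $\hat\alpha_\ell$ and $\hat\nu_\ell$ is biased, at order $n^{-4/9}$, and both have variance $O(1/n)$. Thus $\hat\psi^*$ is consistent and all four printed hypotheses hold, yet $\sqrt n|\hat\psi^*-\psi^*|\to\infty$ in probability.

As for (d), the printed sign gives $\hat\nu_\ell$ the mean $\nu_\ell-1$ in this model, even when $\hat\eta=\eta$.

\subsection{The Bounds}
\label{sec:exbounds}

In both of the next examples there are no covariates and $Z$ is an independent fair coin.

The printed exclusion restriction asks only that $Y(z,a)$, the outcome when both instrument and treatment are set, have the same mean as $Y(a)$ among the always-selected. Let everyone be selected, let $C$ be a fair coin, and let $A^z=zC$. Set $Y(a)=Y(z,a)=1-C$, except that $Y(1,1)=C$. The printed restriction holds and $\psi=0$, but both bounds in Theorem 2 equal $1$.

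KHK's abstract calls the bounds sharp, although their theorems assert only validity. Sharpness fails in general. As in their nonidentification example, let half the units be survivor-compliers, and let the rest be selected only under $z=1$ and then treated. Let the outcome equal the treatment. Then $(\alpha_\ell,\alpha_u)=(1/2,1)$ and $\nu_\ell=\nu_u=1/2$, so Theorem 2 gives $[1/2,1]$. However, every compatible model has $\alpha\le\Pb(S^0=1)=1/2$, which forces $\alpha=1/2$ and $\psi=1$.

\section{Discussion}
\label{sec:discussion}

Normality and efficiency both come down to the accuracy of $\Q\varphi(\bar\eta)$ as an approximation to $\tau(\Q)$. For normality the law is fixed and the nuisance functions move. For efficiency the nuisance functions are fixed and the law moves.

The proof of Lemma \ref{lem} does not depend on the number of competing forms. With $2$ replaced by the largest coefficient norm, it holds for any maximum or minimum of finitely many linear forms. The differentiability argument then holds whenever the active form is almost surely unique and $\varphi\in L_2(\Pb)$. Margin conditions remain useful for checking (iii) for a particular learner, a question on which Theorem 3 is silent.

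\section{References}

\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Devroye, L., Gy\"orfi, L. \& Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.
\item Ertefaie, A., Small, D., Flory, J. \& Hennessy, S. (2016). Selection bias when using instrumental variable methods to compare two treatments but more than two treatments are available. \emph{Int.\ J.\ Biostat.} 12, 219--232.
\item Hudgens, M. G., Hoering, A. \& Self, S. G. (2003). On the analysis of viral load endpoints in HIV vaccine trials. \emph{Stat.\ Med.} 22, 2281--2298.
\item Ji, W., Lei, L. \& Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\item Kallus, N. (2022). What's the harm? Sharp bounds on the fraction negatively affected by treatment. arXiv:2205.10327.
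\item Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.
\item Kennedy, E. H., Harris, S. \& Keele, L. J. (2019). Survivor-complier effects in the presence of selection on treatment, with application to a study of prompt ICU admission. \emph{J.\ Am.\ Stat.\ Assoc.} 114, 93--104. arXiv:1704.05706.
\item Levis, A. W., Bonvini, M., Zeng, Z., Keele, L. \& Kennedy, E. H. (2023). Covariate-assisted bounds on causal effects with instrumental variables. arXiv:2301.12106.
\item Luedtke, A. R. \& van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann.\ Stat.} 44, 713--742.
\item Munch, A. \& Gerds, T. A. (2026). Nonparametric inference for sublevel-set probabilities of conditional average treatment effect functions. arXiv:2605.15373.
\item Robins, J. M., Rotnitzky, A. \& Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J.\ Am.\ Stat.\ Assoc.} 89, 846--866.
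\item Semenova, V. (2024). Aggregated intersection bounds and aggregated minimax values. arXiv:2303.00982, version of June 2024.
\item Semenova, V., Khandamiryan, G. \& Korobka, Y. (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.
\item Swanson, S. A., Robins, J. M., Miller, M. \& Hern\'an, M. A. (2015). Selecting on treatment: a pervasive form of bias in instrumental variable analyses. \emph{Am.\ J.\ Epidemiol.} 181, 191--197.
\item van der Laan, M. J. \& Luedtke, A. R. (2015). Targeted learning of the mean outcome under an optimal dynamic treatment rule. \emph{J.\ Causal Inference} 3, 61--95.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Zhang, J. L. \& Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by ``death''. \emph{J.\ Educ.\ Behav.\ Stat.} 28, 353--368.
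\end{list}
\endgroup

\section{Appendix}

\subsection{Proof of Theorem 1}

Almost every unit satisfies
\begin{gather*}
\{\one(A^0=0)-\one(A^1=0)\}_+\ \le\ C\ \le\ \one(A^1=1)-\one(A^0=1),\\
(S^1Y^1+S^0-S^1)_+\ \le\ S^0Y^1\ \le\ \min(S^1Y^1,\,S^0).
\end{gather*}
Indeed, by monotonicity a unit with $A^0=0$ has either $A^1=0$ or $C=1$, while $\{C=1\}$ and $\{A^0=1\}$ are disjoint subsets of $\{A^1=1\}$. The second line follows from $S^0\le S^1$ and $0\le Y^1\le1$.

Subtract $S^0Y^0$ throughout the second line. The four outer expressions are now the four functions $g$ of Table \ref{tab}, evaluated at $(T^0,T^1)$. Those on the left are convex and those on the right are concave. Assumptions 1, 2 and 4 give $\E\{(T^0,T^1)\mid\bX\}=m$, so the conditional Jensen inequality yields
$$ \alpha_\ell\le\alpha\le\alpha_u,\qquad \nu_\ell\le\nu\le\nu_u,\qquad\text{where }\nu=\E\{S^0(Y^1-Y^0)\}. $$
Since $S^0$ is the indicator of $\{S^0=S^1=1\}$, we have $\nu=\beta\,\E(\lambda_0)$, with $\E(\lambda_0)=\E(S^0)\ge\alpha>0$. \qed

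\subsection{Proof of Theorem 2}

By exclusion and then monotonicity,
$$ \nu=\E[S^0\{Y(A^1)-Y(A^0)\}]=\E[C\{Y(1)-Y(0)\}]=\alpha\psi . $$
Hence $\nu_\ell/\alpha\le\psi\le\nu_u/\alpha$. Now use $\alpha_\ell\le\alpha\le\alpha_u$, noting that $c/\alpha$ is decreasing in $\alpha>0$ when $c>0$ and nondecreasing otherwise. \qed

\subsection{Proof of Theorem 3}

Besides the central limit theorem, we use two textbook facts from van der Vaart (1998).

\begin{enumerate}
\item[(F1)] Hypothesis (i) implies $(\Pn-\Pb)(\hat\varphi-\varphi)=o_\Pb(n^{-1/2})$. This is asymptotic equicontinuity of a Donsker class (Lemma 19.24).
\item[(F2)] Suppose $D\in L_2(\Pb)$ has mean zero, and a functional has derivative $\Pb(Dh)$ at $\epsilon=0$ along $d\Pb_\epsilon=(1+\epsilon h)\,d\Pb$ for every bounded mean-zero $h$. These scores are dense in the nonparametric tangent space, so $D$ is the efficient influence function. An estimator with error $\Pn D+o_\Pb(n^{-1/2})$ is then regular and efficient relative to these submodels (Example 25.16, Theorem 25.20 and Lemma 25.23).
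\end{enumerate}

KHK work with the same submodels. Fix any row of Table \ref{tab}.

\begin{lemma}\label{lem}
Let $\Q$ be a law satisfying positivity, with nuisance functions $(\pi',m')$. Let $\bar\eta$ be a candidate with $\Q|\varphi(\bar\eta)|<\infty$. Put $\rho=\max_z|1-\pi'_z/\bar\pi_z|$ and $\Delta=w(\bar m)-w(m')$. Then
$$ |\Q\varphi(\bar\eta)-\tau(\Q)|\ \le\ \Q\Big\{2\rho\,|\bar m-m'|+|\Delta^\top(\bar m-m')|\Big\}. $$
\end{lemma}

\begin{proof}
By \eqref{eq:score}, $\E_\Q(\bar\phi_z\mid\bX)=m'_z+e_z$, where $e_z=(1-\pi'_z/\bar\pi_z)(\bar m_z-m'_z)$. Therefore
$$ \E_\Q\{\varphi(\bar\eta)\mid\bX\}-g(m')=w(\bar m)^\top(e_0,e_1)+\Delta^\top m' . $$
The first term is at most $2\rho|\bar m-m'|$ in absolute value. Each of $w(\bar m)$ and $w(m')$ is optimal at its own argument, so zero lies between $\Delta^\top m'$ and $\Delta^\top\bar m$. Hence $|\Delta^\top m'|\le|\Delta^\top(\bar m-m')|$. Integrating proves the lemma.
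\end{proof}

Taking $(\Q,\bar\eta)=(\Pb,\eta)$ shows that $\Pb\varphi=\tau$. Consequently $\Pb D=0$.

\paragraph{The estimator.}
Take $(\Q,\bar\eta)=(\Pb,\hat\eta)$. By Table \ref{tab}, $\Delta=0$ in the row for $\alpha_u$, and in the other rows
$$ |\Delta^\top(\hat m-m)|=|\one(\hat\gamma_j>0)-\one(\gamma_j>0)|\,|\hat\gamma_j-\gamma_j|. $$
The lemma, the Cauchy--Schwarz inequality and (ii)--(iii) give $\Pb\hat\varphi-\tau=o_\Pb(n^{-1/2})$. With (F1),
\begin{equation}\label{eq:sample}
\hat\tau=\Pn\varphi+(\Pn-\Pb)(\hat\varphi-\varphi)+(\Pb\hat\varphi-\tau)=\Pn\varphi+o_\Pb(n^{-1/2}).
\end{equation}

\paragraph{The nearby law.}
For this step assume Conditions 1--2, and take $(\Q,\bar\eta)=(\Pb_\epsilon,\eta)$. For bounded $V\ge0$ and any $W$,
$$ \E_\epsilon(V\mid W)=\frac{\E\{V(1+\epsilon h)\mid W\}}{\E(1+\epsilon h\mid W)}=\E(V\mid W)\{1+O(\epsilon)\}, $$
uniformly, because $h$ is bounded. So $\rho$ and $|m_\epsilon-m|$ are uniformly $O(\epsilon)$. By Conditions 1--2, $w$ is almost surely constant in a neighborhood of $m(\bX)$. Thus $\Pb_\epsilon|\Delta|\le2\Pb|\Delta|\to0$ as $\epsilon\to0$, by bounded convergence. The lemma gives
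\begin{equation}\label{eq:path}
\tau(\Pb_\epsilon)=\Pb_\epsilon\varphi+O(\epsilon^2)+O(\epsilon)\,\Pb_\epsilon|\Delta|=\Pb_\epsilon\varphi+o(\epsilon).
\end{equation}

\paragraph{The ratio.}
Both \eqref{eq:sample} and \eqref{eq:path} describe four numbers of the form $\tilde\tau=\Q\varphi+o(r)$, where $\Q\varphi=\tau+O(r)$. Here $(\Q,r)$ is $(\Pn,n^{-1/2})$, with orders in probability, or $(\Pb_\epsilon,|\epsilon|)$. In either case $\Q D=O(r)$, and substitution in \eqref{eq:target} gives
$$ \frac{\tilde\nu^*}{\tilde\alpha^*}-\psi^*
=\frac{\tilde\nu^*-\psi^*\tilde\alpha^*}{\tilde\alpha^*}
=\frac{\alpha^*\,\Q D+o(r)}{\alpha^*+O(r)}
=\Q D+o(r). $$
The first case reads $\hat\psi^*-\psi^*=\Pn D+o_\Pb(n^{-1/2})$, and the central limit theorem gives normality. The second reads $\psi^*(\Pb_\epsilon)-\psi^*=\epsilon\,\Pb(Dh)+o(\epsilon)$, and (F2) gives efficiency. \qed

\end{document}
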